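\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{WBGA}}
\newcommand{\e}{\epsilon}
\newcommand{\de}{\delta}
\newcommand{\ff}{\varphi}
\newcommand{\la}{\lambda}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\pair}[2]{\langle #1, #2 \rangle}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem*{Remark}{Remark}
\numberwithin{equation}{section}

\title{A Telescoping Proof of Convergence\\ for Biorthogonal Greedy Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dereventsov and Temlyakov introduced the class of Weak Biorthogonal Greedy Algorithms for minimizing a convex function on a Banach space, and proved that its members converge, obey a common rate estimate, and tolerate computational errors.
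We give a shorter, self-contained proof of these results.
We use the one-step error inequality only in its linear form, with step lengths chosen in advance.
A plain sum then gives convergence, and a weighted sum gives the rate for an arbitrary weakness sequence, with or without errors.
No nonlinear recurrence and no lemma on numerical sequences is needed.
The argument also provides explicit constants and admits larger errors in the biorthogonality condition.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns sparse approximate minimization of a convex function $E$ on a Banach space $X$.
Given a dictionary $\D \subset X$, a greedy algorithm selects one element of $\D$ per iteration and produces approximants $G_1, G_2, \dots$.
One asks whether, and how fast, $E(G_m)$ tends to
\[
	E^* := \inf_{x \in X} E(x).
\]
Building on~\cite{T15} and~\cite{DT19}, Dereventsov and Temlyakov~\cite{DT22} answered both questions for a whole class of methods, the Weak Biorthogonal Greedy Algorithms.
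Their main convergence theorem is accompanied by a rate estimate, and each of the two has a version with computational errors.
These are Theorems~2.1, 2.2, 3.1, and~3.2 of~\cite{DT22}.
We prove all four, under the same numbers.

The proofs in~\cite{DT22} start from a one-step inequality, the Error Reduction Lemma.
Convergence is deduced from it by contradiction.
For the rate, the step length is tuned to the current error $a_{m-1}$, which has to be positive.
This produces a nonlinear recurrence $a_m \le a_{m-1} - w_m a_{m-1}^p$, which is solved by a change of variables and a lemma on sequences.
The results with errors use two more lemmas on sequences, quoted from~\cite{T16}, whose proofs involve several cases and further auxiliary lemmas.
Nonlinear recurrences also underlie the analysis of individual algorithms by DeVore and Temlyakov~\cite{DeVT} and by Gao and Petrova~\cite{GP}.
The same is true of the short recent proof of Li and Zhang~\cite[Lemma~3.5]{LZ}, which covers the Chebyshev algorithm under quadratic smoothness and without errors.

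In our proof the step lengths do not depend on the current error.
The one-step inequality therefore stays linear, the sign of the error plays no role, and it only remains to add up.
If the smoothness of $E$ is of power type $q$, the exponent $p$ is conjugate to $q$, and $t_k$ are the weakness parameters, then the whole rate argument is the summation of
\begin{equation}\label{eq:idea}
	S_k^q a_k - S_{k-1}^q a_{k-1} \le K (S_k - S_{k-1}),
	\qquad S_k = S_0 + t_1^p + \dots + t_k^p,
\end{equation}
with a constant $K$.
Computational errors just add two terms to the right-hand side.

Several ingredients are borrowed.
The one-step inequality is that of~\cite{T15} and~\cite{DT22}; we reprove it by a single chain of inequalities.
Comparison with an arbitrary element instead of a near-minimizer appears, for instance, in~\cite{BCDD} and~\cite{LZ}.
Prescribed step lengths are classical for the Frank--Wolfe method, see~\cite{DH}, \cite{J}, and, for Banach spaces and power type smoothness,~\cite{Xu}.
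Weighted sums are used for that method by Freund and Grigas~\cite{FG} and by Nesterov~\cite{N}.
The Frank--Wolfe analysis was carried over to matching pursuit in~\cite{LKTJ}, for $q = 2$ and constant weakness, with a bound that involves the atomic norms of the iterates.
What we add is the choice of weights in~\eqref{eq:idea}, which accommodates every weakness sequence, and the observation that linear arguments suffice for all four theorems.

Section~\ref{sec:wbga} contains the definitions and the results for exact algorithms, and Section~\ref{sec:awbga} those for algorithms with errors.
The proofs are in Sections~\ref{sec:proofs_wbga} and~\ref{sec:proofs_awbga} and rely on none of the cited papers.

\section{Weak Biorthogonal Greedy Algorithms}\label{sec:wbga}
In this section we recall the setting of~\cite{DT22} and state the results on convergence and its rate.

\subsection{Preliminaries}
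Throughout, $X$ is a real Banach space and $\D$ is a symmetric dictionary: a subset of the closed unit ball of $X$ with $\D = -\D$ and with dense linear span.
Its closed convex hull is denoted by $\A_1(\D)$.
By symmetry, every $f = \sum c_j g_j \in \spn\D$ satisfies $f/A \in \A_1(\D)$ with $A = \max\{1, \sum |c_j|\}$.

The function $E : X \to \mathbb{R}$ is convex and Fr\'echet-differentiable.
Hence it is continuous and
\begin{equation}\label{eq:tangent}
	E(y) - E(x) \ge \pair{E'(x)}{y - x}, \qquad x, y \in X.
\end{equation}
Its modulus of smoothness on a set $\Omega \subset X$ is
\[
	\rho(E,\Omega,u) := \frac12 \sup_{x \in \Omega,\ \|y\| = 1} \big| E(x + uy) + E(x - uy) - 2E(x) \big|,
\]
and uniform smoothness on $\Omega$ means that $\rho(E,\Omega,u)/u \to 0$ as $u \to 0$.
For $x \in \Omega$, $\|y\| \le 1$, and $u \ge 0$ we have
\begin{equation}\label{eq:smooth}
	E(x + uy) + E(x - uy) - 2E(x) \le 2\rho(E,\Omega,u).
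\end{equation}
Vectors with $\|y\| < 1$ are allowed here because the left-hand side is even and convex in $u$, and so non-decreasing for $u \ge 0$.

Let $D := \{x \in X : E(x) \le E(0)\}$, so that $E^* = \inf_{x \in D} E(x)$.
The set $D$ is assumed to be bounded in~\cite{DT22}; we will not need this.

\subsection{The class $\W$(co)}
Fix a weakness sequence $\{t_m\}_{m=1}^\infty \subset [0,1]$.
An algorithm from the class $\W$(co) starts at $G_0 = 0$ and, for each $m \ge 1$, produces $\ff_m \in \D$ and $G_m \in X$ with three properties:
\begin{enumerate}[label=\textbf{(\arabic*)}, leftmargin=.5in]
	\item\label{gs} Greedy selection:
		$\pair{-E'(G_{m-1})}{\ff_m} \ge t_m \sup_{g \in \D} \pair{-E'(G_{m-1})}{g}$;
	\item\label{er} Error reduction:
		$E(G_m) \le \inf_{\la \ge 0} E(G_{m-1} + \la\ff_m)$;
	\item\label{bo} Biorthogonality:
		$\pair{E'(G_m)}{G_m} = 0$.
\end{enumerate}
Property~\ref{bo} holds trivially for $m = 0$ as well.
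Taking $\la = 0$ in~\ref{er} shows that $E(G_m)$ is non-increasing, and thus $G_m \in D$.

\subsection{Convergence results for the $\W$(co)}
We begin with the main convergence theorem.

\begin{Theorem}\label{thm:conv}
Suppose that for every sufficiently small $\theta > 0$ there are numbers $\xi_m \ge 0$ such that
\[
	\rho(E,D,\xi_m) \le \theta t_m \xi_m \ \ \text{for all } m \ge 1
	\qquad\text{and}\qquad
	\sum_{m=1}^\infty t_m \xi_m = \infty.
\]
Then $E(G_m) \to E^*$ for every algorithm from the class $\W$(co).
\end{Theorem}

Theorem~2.1 of~\cite{DT22} is the case where $E$ is uniformly smooth on $D$ and $\xi_m$ is defined by the equation $\rho(E,D,\xi_m) = \theta t_m \xi_m$.

We turn to the rate.
From now on $\gamma > 0$, $1 < q \le 2$, and $p := q/(q-1)$.

\begin{Theorem}\label{thm:rate}
Suppose that $\rho(E,D,u) \le \gamma u^q$ for $u \ge 0$.
Let $f/A \in \A_1(\D)$ with $A > 0$, put $K := 2\gamma (qA)^q$, and let $s > 0$ satisfy $s^{q-1}(E(0) - E(f)) \le K$.
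Then every algorithm from the class $\W$(co) satisfies
\[
	E(G_m) - E(f) \le K \Big( s + \sum_{k=1}^m t_k^p \Big)^{1-q}, \qquad m \ge 0.
\]
\end{Theorem}

This contains Theorem~2.2 of~\cite{DT22}, with explicit constants.

\begin{Corollary}\label{cor:rate}
Suppose that $\rho(E,D,u) \le \gamma u^q$ for $u \ge 0$.
Let $\e \ge 0$, $A \ge 1$, and $f^\e \in X$ be such that $E(f^\e) \le E^* + \e$ and $f^\e/A \in \A_1(\D)$.
Then every algorithm from the class $\W$(co) satisfies
\[
	E(G_m) - E^* \le \max\Big\{ 2\e,\ 4\gamma q^q A^q \Big( s_0 + \sum_{k=1}^m t_k^p \Big)^{1-q} \Big\},
\]
where $s_0 := \big( 2\gamma / (1 + E(0) - E^*) \big)^{1/(q-1)} > 0$.
\end{Corollary}

\section{Weak Biorthogonal Greedy Algorithms with errors}\label{sec:awbga}
In this section the steps of an algorithm may be inexact.
Fix numbers $\de_m, \e_m \ge 0$ for $m \ge 1$ and a constant $C_0 \ge 0$, and put $\e_0 := 0$.
An algorithm from the class $\W(\Delta,\mathrm{co})$ of~\cite{DT22} starts at $G_0 = 0$ and, for each $m \ge 1$, satisfies~\ref{gs} together with
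\begin{enumerate}[label=\textbf{(\arabic*e)}, start=2, leftmargin=.5in]
	\item\label{aer} Error reduction:
		$E(G_m) \le \inf_{\la \ge 0} E(G_{m-1} + \la\ff_m) + \de_m$;
	\item\label{abo} Biorthogonality:
		$|\pair{E'(G_m)}{G_m}| \le \e_m$;
	\item\label{abd} Boundedness:
		$G_m \in D_1 := \{x \in X : E(x) \le E(0) + C_0\}$.
\end{enumerate}

\subsection{Convergence results for the $\W(\Delta,\mathrm{co})$}
The first statement is Theorem~3.1 of~\cite{DT22}.

\begin{Theorem}\label{thm:aconv}
Suppose that $E$ is uniformly smooth on $D_1$, that $t_m = t \in (0,1]$ for all $m$, and that $\de_m \to 0$ and $\e_m \to 0$.
Then $E(G_m) \to E^*$ for every algorithm from the class $\W(\Delta,\mathrm{co})$.
\end{Theorem}

The rate estimate holds for arbitrary weakness and error sequences.

\begin{Theorem}\label{thm:arate}
Suppose that $\rho(E,D_1,u) \le \gamma u^q$ for $u \ge 0$.
Let $f/A \in \A_1(\D)$ with $A > 0$, and put $K := 2\gamma(qA)^q$ and $S_k := t_1^p + \dots + t_k^p$.
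Then, whenever $S_m > 0$, every algorithm from the class $\W(\Delta,\mathrm{co})$ satisfies
\begin{equation}\label{eq:arate}
	E(G_m) - E(f) \le K S_m^{1-q}
	+ S_m^{-q} \sum_{k=1}^m \big( S_k^q \de_k + q t_k^p S_k^{q-1} \e_{k-1} \big).
\end{equation}
In particular, if $t_k = t \in (0,1]$, $\de_k \le c k^{-q}$, and $\e_k \le c k^{1-q}$ for all $k \ge 1$, then
\begin{equation}\label{eq:arate_t}
	E(G_m) - E(f) \le M m^{1-q}, \qquad M := 2\gamma (qA/t)^q + 5c.
\end{equation}
\end{Theorem}

For $f = f^\e$ and $A \ge 1$ as in Corollary~\ref{cor:rate}, estimate~\eqref{eq:arate_t} gives
\begin{equation}\label{eq:arate_DT}
	E(G_m) - E^* \le \e + C A^q m^{1-q}
\end{equation}
with $C = 2\gamma(q/t)^q + 5c$.
Theorem~3.2 of~\cite{DT22} asserts~\eqref{eq:arate_DT} with $C = C(E,q,\gamma,t,c)$ under the stronger hypothesis $\de_k + \e_k \le c k^{-q}$.

\begin{Remark}
The weaker hypothesis on $\e_k$ is the one that arises in examples.
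By~\cite[Proposition~3.1]{DT22}, the inexact Chebyshev, free relaxation, and rescaled algorithms satisfy~\ref{abo} with $\e_k = \inf_{u > 0} \big(\de_k + 2\rho(E,D_1,u\|G_k\|)\big)/u$.
If $\|x\| \le R$ on $D_1$ and $\de_k \le c k^{-q}$, then $u = 1/k$ gives $\e_k \le (c + 2\gamma R^q) k^{1-q}$.
So for these algorithms the condition on $\de_k$ alone ensures the rate $m^{1-q}$.
For free relaxation this is known from~\cite{T16}.
\end{Remark}

Finally, we recover the extension to a restricted line search noted in~\cite{DT22}.

\begin{Proposition}\label{prp:restricted}
Let the infimum in~\ref{aer} be taken over $\la \in [0,1]$ only.
Then Theorem~\ref{thm:aconv} remains true, and so does~\eqref{eq:arate_DT}, under the same hypotheses, with some $C = C(E,q,\gamma,t,c)$.
\end{Proposition}

\section{Proofs for Section~\ref{sec:wbga}}\label{sec:proofs_wbga}
In this section $\rho(u) := \rho(E,D,u)$.
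Given $f \in X$ and $A > 0$ with $f/A \in \A_1(\D)$, we write
\[
	a_k := E(G_k) - E(f).
\]
These numbers may have either sign.

\begin{Lemma}\label{lem:step}
Let $k \ge 1$, $\la \ge 0$, and $\alpha := \la t_k / A$. Then
\begin{equation}\label{eq:step}
	a_k \le (1 - \alpha) a_{k-1} + 2\rho(\la).
\end{equation}
\end{Lemma}
\begin{proof}
Put $G := G_{k-1}$ and $F := -E'(G)$.
By~\ref{gs}, the closed convex set $\{x : t_k \pair{F}{x} \le \pair{F}{\ff_k}\}$ contains $\D$, and therefore contains $f/A$.
Hence
\begin{align*}
	\alpha a_{k-1}
	&\le \alpha \pair{F}{f}
		&& \text{by~\eqref{eq:tangent} and~\ref{bo}} \\
	&\le \la \pair{F}{\ff_k}
		&& \text{by the previous sentence} \\
	&\le E(G - \la\ff_k) - E(G)
		&& \text{by~\eqref{eq:tangent}} \\
	&\le E(G) - E(G + \la\ff_k) + 2\rho(\la)
		&& \text{by~\eqref{eq:smooth}} \\
	&\le a_{k-1} - a_k + 2\rho(\la)
		&& \text{by~\ref{er}.} \qedhere
\end{align*}
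\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Fix $f \in \spn\D$ and a corresponding $A$.
For $k \le m$ we have $a_m \le a_{k-1}$, so~\eqref{eq:step} with $\la = \xi_k$ gives
\[
	t_k \xi_k (a_m - 2\theta A) \le A (a_{k-1} - a_k).
\]
Summing over $k = 1, \dots, m$ and solving for $a_m$, we obtain
\[
	a_m \le 2\theta A + \frac{A a_0}{A + \sum_{k=1}^m t_k \xi_k}.
\]
Letting $m \to \infty$ and then $\theta \to 0$ yields $\limsup E(G_m) \le E(f)$.
Since $\spn\D$ is dense and $E$ is continuous, $E(G_m) \to E^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Put $S_k := s + t_1^p + \dots + t_k^p$.
Choose $\la_k \ge 0$, with $\la_k = 0$ if $t_k = 0$, so that $\alpha_k := \la_k t_k / A$ satisfies the equality in
\begin{equation}\label{eq:alpha}
	\alpha_k S_k^q = S_k^q - S_{k-1}^q \le q t_k^p S_k^{q-1};
\end{equation}
the inequality is the mean value theorem.
As $(p-1)q = p$, it follows that
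\begin{equation}\label{eq:lambda}
	\la_k S_k \le qA t_k^{p-1}
	\qquad\text{and}\qquad
	2\rho(\la_k) S_k^q \le K t_k^p.
\end{equation}
Thus~\eqref{eq:step} with $\la = \la_k$, multiplied by $S_k^q$, gives
\[
	S_k^q a_k - S_{k-1}^q a_{k-1} \le K t_k^p.
\]
Summing over $k = 1, \dots, m$, we obtain $S_m^q a_m \le s^q a_0 + K(S_m - s) \le K S_m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
We have $s_0^{q-1}(E(0) - E(f^\e)) \le 2\gamma \le K$.
Apply Theorem~\ref{thm:rate} with $f = f^\e$ and $s = s_0$, and use $\e + x \le \max\{2\e, 2x\}$.
\end{proof}

\section{Proofs for Section~\ref{sec:awbga}}\label{sec:proofs_awbga}
In this section $\rho(u) := \rho(E,D_1,u)$, and $a_k$ and $\alpha$ are as above.
In the chain that proves Lemma~\ref{lem:step}, the three middle inequalities remain valid because $G_{k-1} \in D_1$.
By~\ref{abo}, the first one holds with $a_{k-1} - \e_{k-1}$ in place of $a_{k-1}$.
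By~\ref{aer}, the last one holds with $\de_k$ added on the right.
Therefore
\begin{equation}\label{eq:astep}
	a_k \le (1 - \alpha) a_{k-1} + 2\rho(\la) + \de_k + \alpha \e_{k-1}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:aconv}]
Fix $f \in \spn\D$ and a corresponding $A \ge 1$.
As in the proof of Theorem~\ref{thm:conv}, it suffices to show that $L := \limsup a_k \le 0$.
By~\ref{abd} we have $L < \infty$, so we may assume that $L$ is finite.
For $\la \in (0,1]$ the number $\alpha = \la t/A$ lies in $(0,1]$, and taking upper limits in~\eqref{eq:astep} gives $L \le (1 - \alpha) L + 2\rho(\la)$.
Thus $L \le (2A/t)\,\rho(\la)/\la$, which tends to $0$ as $\la \to 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arate}]
Define $\la_k$ as in the proof of Theorem~\ref{thm:rate}, now with $s = 0$.
Relations~\eqref{eq:alpha} and~\eqref{eq:lambda} still hold, so~\eqref{eq:astep} with $\la = \la_k$, multiplied by $S_k^q$, gives
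\[
	S_k^q a_k - S_{k-1}^q a_{k-1} \le K t_k^p + S_k^q \de_k + q t_k^p S_k^{q-1} \e_{k-1}.
\]
Summation proves~\eqref{eq:arate}.
In the particular case we have $S_k = k t^p$, and division by $t^{pq} = t^{p+q}$ turns the last inequality into
\begin{equation}\label{eq:const}
	k^q a_k - (k-1)^q a_{k-1} \le K t^{-q} + k^q \de_k + q k^{q-1} \e_{k-1} \le M.
\end{equation}
Here we used that $\e_0 = 0$ and $q (k/(k-1))^{q-1} \le 4$ for $k \ge 2$.
Summation proves~\eqref{eq:arate_t}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:restricted}]
Inequality~\eqref{eq:astep} is now available for $\la \in [0,1]$, which is all that the proof of Theorem~\ref{thm:aconv} uses.
For the rate, take $f = f^\e$.
By~\eqref{eq:lambda} we have $\la_k \le qA/(tk)$, so~\eqref{eq:const} holds for $k > n := \lfloor qA/t \rfloor$.
Also,~\eqref{eq:astep} with $\la = 0$ shows that $a_k \le B := E(0) - E^* + c\sum_{j \ge 1} j^{-q}$ for all $k$.
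Put $l := \min\{m,n\}$ and sum~\eqref{eq:const} over $l < k \le m$:
\[
	m^q a_m \le l^q B + (m - l) M \le m \big( (qA/t)^{q-1} B + M \big).
\]
Since $A \ge 1$, the last factor is at most $C(E,q,\gamma,t,c) A^q$, and~\eqref{eq:arate_DT} follows.
\end{proof}

\end{document}
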